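# Ternary Polar Codes Have Scaling Exponent at Most 4.7

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polar codes built from Arıkan's $2\times2$ kernel over $\mathbb Z_3$ are considered under successive cancellation decoding. A numerical study by Goldin and Burshtein indicated that a blocklength of order $(I(W)-R)^{-6.504}$ suffices to reach rate $R$ at a fixed error probability, where $I(W)$ is the symmetric capacity. Here the exponent is lowered to $4.7$ for every ternary-input discrete memoryless channel. The proof uses new inequalities for the ternary Bhattacharyya parameter and a finite table of explicit evaluations.

**Index Terms:** polar codes, scaling exponent, ternary channels, Bhattacharyya parameter

## I. Introduction

Arıkan [1] introduced polar codes for binary inputs, and Şaşoğlu, Telatar and Arıkan [2] showed that the same kernel works over every prime alphabet. The scaling exponent is at most $\mu$ if blocklength $O((I(W)-R)^{-\mu})$ suffices at a fixed error probability. For binary symmetric-output channels, the successive bounds are $6$ [3], $5.702$ [4], $4.714$ [5] and, by a computation on a mesh, $4.63$ [6]. Large kernels bring the exponent close to $2$ [7], but they define different codes.

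For prime alphabets, Guruswami and Velingker [8] proved that the exponent is finite. For ternary inputs, Goldin and Burshtein [9] obtained $1+1/0.1817\approx6.504$, relying on numerically observed concavity of a bound on $I(W^-)$. Removing the additive $1$, as [5] did for binary inputs, would leave $5.504$. The same authors later treated other primes numerically [10]. The values computed in [10] were not available for this work, so the comparison here is with [9].

We prove the bound $4.7$ for Arıkan's kernel on all ternary-input channels. This is slightly below the binary bound of [5], though not below that of [6]. We track the Bhattacharyya parameter $Z$. The binary analysis does not transfer directly, because $Z(W^-)\le 2Z(W)-Z(W)^2$ is false over $\mathbb Z_3$. Lemmas 2–6 supply what is needed in its place.

The test function method comes from [3], [4], and piecewise linear test functions with power-law ends come from [5]. The idea that a plus step improves the next minus step, and that a second test function can record this gain, is due to Wang, Lin, Vardy and Gabrys [6].

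## II. Preliminaries

### A. Definitions and basic facts

All channels have input alphabet $\mathbb Z_3$, a finite output alphabet and a uniform input. Vector indices are taken modulo $3$, and rates are in ternary units. The polarization step is
$$W^-(y_1,y_2|k)=\tfrac13\sum_jW(y_1|k+j)W(y_2|j),\qquad W^+(y_1,y_2,k|j)=\tfrac13W(y_1|k+j)W(y_2|j).$$
Let $v=(v_0,v_1,v_2)$ be the random posterior distribution of the input given the output. The Bhattacharyya parameter [2] is
$$Z(W)=\mathrm E\,z(v),\qquad z(v)=\sum_i\sqrt{v_iv_{i+1}}\in[0,1].$$
We write $Z=Z(W)$ and $\bar Z=1-Z$ when the channel is clear.

Let $u,v$ be independent posteriors of $W$. The posterior of $W^-$ is
$$w_k=\sum_ju_{k+j}v_j. \tag{1}$$
Given $u,v$, the posterior of $W^+$ is $(u_{k+j}v_j/w_k)_j$ with probability $w_k$.

Put $\tilde v_j=v_{-j}$. Call $W$ *reflection invariant* if $\mathrm E F(v)=\mathrm E F(\tilde v)$ for every $F$ that is invariant under cyclic shifts. Let $w'$ be given by (1) with $\tilde v$ in place of $v$. For a reflection invariant channel,
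$$Z(W^-)=\tfrac12\,\mathrm E\,[z(w)+z(w')]. \tag{2}$$

**Lemma 1.** *For every $W$:*

1. *$Z(W^+)=Z^2$ and $Z(W^-)\ge Z$.*
2. *The maximum likelihood error probability is at most $Z$, and $I(W)\le4\bar Z$.*
3. *$W^-$ is reflection invariant. If $W$ is reflection invariant, so is $W^+$.*

*Proof.* Parts 1 and 2 are standard. We have $Z(W^+)=\mathrm E\sum_{i,j}\sqrt{u_iu_{i+1}v_jv_{j+1}}=Z^2$. Since $z$ is concave and $w$ is a mixture of shifts of $u$, we have $z(w)\ge z(u)$. Next, $1-\max_iv_i\le z(v)$, and
$$\sum_iv_i\ln(3v_i)\le3\sum_iv_i^2-1=\sum_i(v_i-v_{i+1})^2\le2\sum_i(\sqrt{v_i}-\sqrt{v_{i+1}})^2=4(1-z(v)).$$

For part 3, exchanging $u$ and $v$ reflects $w$. For $W^+$, the conditional mean of $F$ given $u,v$ is shift invariant in each of $u$ and $v$, and reflecting both of them reflects the posterior. ∎

### B. Restriction to two inputs

We also examine $W$ on pairs of inputs, a device used for symmetric $q$-ary channels in [11]. Given $v$, choose $j$ with probability $(v_j+v_{j+1})/2$ and set
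$$\zeta=\frac{2\sqrt{v_jv_{j+1}}}{v_j+v_{j+1}}\in[0,1].$$
Then $\mathrm E\zeta=Z$. Define
$$\Delta(W)=\mathrm E\,\zeta(1-\zeta),\qquad B(s,s')=\sqrt{s^2+s'^2-s^2s'^2}.$$
The function $B$ is the check node rule for the Bhattacharyya parameters of binary symmetric channels [12, Exercise 4.62].

Let $\zeta'$ be the independent copy of $\zeta$ obtained from $u$ and an index $i$. Put
$$A_{ij}=u_iv_j+u_{i+1}v_{j+1},\qquad A'_{ij}=u_iv_{j+1}+u_{i+1}v_j.$$
Given $u,v$, the pair $(i,j)$ has probability $(A_{ij}+A'_{ij})/4$. Since $A_{ij}-A'_{ij}=(u_i-u_{i+1})(v_j-v_{j+1})$,
$$2\sqrt{A_{ij}A'_{ij}}=(A_{ij}+A'_{ij})\,B(\zeta,\zeta'). \tag{3}$$

## III. Analysis and Main Result

We start with an upper bound on $Z(W^-)$. If every posterior is a shift of $(\frac12,\frac12,0)$, then $Z=\frac12$ and $Z(W^-)=\frac14+\frac1{\sqrt2}>2Z-Z^2$. The following weaker bound does hold.

**Lemma 2.** *If $W$ is reflection invariant, then $Z(W^-)\le2Z$.*

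The proof is in Appendix A. For the lower bound, let $c=4/15$ and
$$g_1(x)=cx^2(1-x)+x\sqrt{(1-cx(1-x))^2+1-x^2}.$$
Setting $c=0$ would give the binary bound $x\sqrt{2-x^2}$.

**Lemma 3.** *If $Z\ge3/8$, then $Z(W^-)\ge g_1(Z)$.*

*Proof.* Fix $v$ and write $z=z(v)$. The unit vectors $a=(\sqrt{v_j})_j$ and $b=(\sqrt{v_{j+1}})_j$ have inner product $z$. Let $U_k=\mathrm{diag}(\sqrt{u_{k+j}})_j$. For every orthogonal matrix $O$, the Cauchy–Schwarz inequality gives
$$\sqrt{w_kw_{k-1}}=\|U_ka\|\,\|U_kb\|\ge(U_kb)^TO\,U_ka.$$
This step is modeled on Uhlmann's formula for fidelity [13]. The sum $\sum_k\sqrt{u_{k+i}u_{k+j}}$ equals $1$ for $i=j$ and $z(u)$ otherwise. Summing over $k$ and averaging over $u$, we get
$$\mathrm E_u\,z(w)\ge Z\,b^TOa+\bar Z\sum_iO_{ii}a_ib_i.$$

Suppose $z<1$. Let $O$ be the rotation by an angle $\phi$ about $n=(a\times b)/\sqrt{1-z^2}$, and put $\nu=\sum_in_i^2a_ib_i$. Then $O_{ii}=\cos\phi+(1-\cos\phi)n_i^2$, so
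$$\mathrm E_u\,z(w)\ge z\cos\phi+Z\sqrt{1-z^2}\sin\phi+\bar Z(1-\cos\phi)\nu.$$
Appendix B shows that
$$\nu\ge cZ(2z-Z)\qquad\text{whenever } Z\ge3/8. \tag{4}$$
Insert (4) and maximize over $\phi$. With $\alpha=1-2cZ\bar Z$ and $\eta=cZ^2\bar Z$, the result is
$$\mathrm E_u\,z(w)\ge cZ\bar Z(2z-Z)+\sqrt{(\alpha z+\eta)^2+Z^2(1-z^2)}. \tag{5}$$
This also holds for $z=1$, where both sides equal $1$.

We have $\alpha-\eta-Z=\bar Z(1-2cZ-cZ^2)\ge0$, so $\alpha^2\ge\eta^2+Z^2$. The radicand is therefore a positive semidefinite quadratic form in $(z,1)$, and the right side of (5) is convex in $z$. By Jensen's inequality we may replace $z$ by its mean $Z$, which gives $g_1(Z)$. ∎

The next lemma compares the ternary minus step with a binary one. It is proved in Appendix C.

**Lemma 4.** *If $W$ is reflection invariant, then $Z(W^-)\ge\mathrm E\,B(\zeta,\zeta')$.*

This yields a second lower bound when $\Delta(W)$ is small. Let $d=0.174$ and
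$$\chi(s)=\frac{\sqrt{2-s^2}-s}{\sqrt2\,(1-s)},\qquad g_2(x)=1-\left[(1-x)\,\chi\!\left(\frac d{1-x}\right)\right]^2\quad(0\le x<1-d).$$

**Lemma 5.** *If $W$ is reflection invariant, $\Delta(W)\le d$ and $Z<1-d$, then $Z(W^-)\ge g_2(Z)$.*

*Proof.* For $s,s'\in[0,1)$ let
$$\kappa(s,s')=\frac{1-B(s,s')}{(1-s)(1-s')}=\frac1{1-s'}\int_0^1\partial_1B\big(s+t(1-s),s'\big)\,dt.$$
The derivative $\partial_1B(r,s')=(1-s'^2)r/\sqrt{s'^2+(1-s'^2)r^2}$ is nondecreasing and concave in $r>0$. Hence the symmetric function $\kappa$ is nondecreasing and concave in each variable separately.

Reweight the law of $\zeta$ by the density $(1-\zeta)/\bar Z$. The new mean is $\Delta(W)/\bar Z\le d/\bar Z$. Lemma 4 and two applications of Jensen's inequality give
$$1-Z(W^-)\le\mathrm E\,[(1-\zeta)(1-\zeta')\kappa(\zeta,\zeta')]\le\bar Z^2\,\kappa(d/\bar Z,d/\bar Z).$$
Finally, $\kappa(s,s)=\chi(s)^2$. ∎

**Lemma 6.** *If $W$ is reflection invariant, then $\Delta(W^+)\le d$.*

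*Proof.* Let $M$ be the second moment of the variable $\zeta$ of $W^+$, so that $\Delta(W^+)=Z^2-M$. With the convention $0/0=0$,
$$M=\mathrm E\sum_{i,j}\frac{2u_iu_{i+1}v_jv_{j+1}}{A_{ij}}.$$
By reflection invariance, $A_{ij}$ may be replaced by $A'_{ij}$. Averaging the two expressions and using (3),
$$M=\mathrm E\,\frac{\zeta^2\zeta'^2}{1-(1-\zeta^2)(1-\zeta'^2)}=\sum_{k\ge0}\mu_k^2,\qquad\mu_k=\mathrm E\,\zeta^2(1-\zeta^2)^k.$$
The sequence $(7,\frac52,\frac54,\frac58,\dots)$ has squared norm $172/3$. Therefore
$$\sqrt{172M/3}\ \ge\ 7\mu_0+5\sum_{k\ge1}2^{-k}\mu_k=\mathrm E\,\frac{\zeta^2(12+2\zeta^2)}{1+\zeta^2}\ \ge\ 9.11Z-2.11.$$
The last step follows from the identity
$$\frac{s^2(12+2s^2)}{1+s^2}-9.11s+2.11=\frac{1-s}{1+s^2}\Big[(s-0.7)^2(4.3-2s)+0.003+0.01s^2\Big].$$
A second use of Cauchy–Schwarz gives
$$(9.11Z)^2\le\left(\frac{2.11^2}{d}+\frac{172}3\right)(d+M).$$
The first factor on the right is less than $82.93$, while $9.11^2>82.99$. Thus $Z^2\le d+M$. ∎

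We now define two test functions $f_1,f_2$ on $[0,1]$. Both equal $394\,(256x)^{3/4}$ for $x\le2^{-8}$, and both equal $368\,((1-x)/0.0026)^{3/4}$ for $x\ge0.9974$. In between, each interpolates linearly the values in its own column of Table I. A dash means that $t$ is not a node of that function.

The following properties can be read from these values:

- $f_1$ is concave, and it attains its maximum $10^4$ on $[0.5,0.537]$.
- $f_2\le f_1$, with equality outside $(0.25,0.711)$.
- On $[0.25,0.711]$, the slope of $f_2$ jumps upward only at $0.3$ and $0.55$.

Let $L=1.7257$ and
$$m_1(x)=\begin{cases}2x,&x\le1/4,\\0.537,&1/4<x<3/8,\\\max\{0.537,\,g_1(x)\},&x\ge3/8,\end{cases}\qquad m_2(x)=\max\{0.537,\,g_2(x)\},$$
$$D_i(x)=Lf_i(x)-f_2(x^2)-f_1(m_i(x)),\qquad i=1,2.$$

Appendix D shows that $g_1$ on $[3/8,1]$ and $g_2$ on $[0.25,0.711]$ are concave and nondecreasing, and that
$$g_1''(x)\le-1\quad(x\ge0.7),\qquad1-g_1(x)\le\tfrac74(1-x)^2. \tag{6}$$
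For a node $t$ of $f_1$, put $s_1=t/2$ if $t\le\frac12$, and $s_i=g_i^{-1}(t)$ if $t\ge0.537$. Let $x^*=g_1^{-1}(0.9974)$. By (6),
$$D_1(x)\ge D^*(x):=Lf_1(x)-f_2(x^2)-48630\,(1-x)^{3/2}\qquad(x\ge x^*). \tag{7}$$

**Table I.** The first three columns are exact definitions. The other columns are rounded evaluations of the formulas above. Starred entries are values of $D^*$. The function $D_2$ is evaluated only on $[0.25,0.711]$.

| $t$ | $f_1(t)$ | $f_2(t)$ | $s_1$ | $D_1(s_1)$ | $D_1(\sqrt t)$ | $s_2$ | $D_2(s_2)$ | $D_2(\sqrt t)$ |
|---|---|---|---|---|---|---|---|---|
| $2^{-8}$ | 394 | 394 | $2^{-9}$ | 8.1 | 0.5 | | | |
| $2^{-7}$ | 673 | 673 | $2^{-8}$ | 0.8 | 1.8 | | | |
| $2^{-6}$ | 1143 | 1143 | $2^{-7}$ | 1.0 | 1.4 | | | |
| $2^{-5}$ | 1922 | 1922 | $2^{-6}$ | 1.2 | 0.6 | | | |
| $2^{-4}$ | 3177 | 3177 | $2^{-5}$ | 0.5 | 0.4 | | | 0.4 |
| .09 | 4024 | 4024 | .045 | 5.0 | 80.6 | | | 0.8 |
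| .125 | 5088 | 5088 | .0625 | 0.5 | 9.7 | | | 1.1 |
| .18 | 6252 | 6252 | .09 | 1.9 | 14.1 | | | 4.6 |
| .25 | 7636 | 7636 | .125 | 1.4 | 44.8 | | | 0.5 |
| .3 | – | 8127 | | | 44.5 | | | 36.2 |
| .36 | 8818 | 8818 | .18 | 2.9 | 5.2 | | | 2.2 |
| .424 | 9372 | 9334 | .212 | 37.0 | 4.0 | | | 7.2 |
| .48 | – | 9750 | | | 1.3 | | | 49.9 |
| .5 | 10000 | – | .25 | 0.4 | | | | |
| .506 | – | 9898 | | | 14.9 | | | |
| .537 | 10000 | – | .390023 | 3.8 | | .373226 | 10.7 | |
| .55 | – | 9796 | | | 33.5 | | | |
| .6 | 9869 | 9712 | .440742 | 9.2 | 7.9 | .421502 | 1.4 | |
| .66 | – | 9523 | | | 4.5 | | | |
| .67 | 9576 | – | .500046 | 44.5 | | .479945 | 1.4 | |
| .711 | 9228 | 9228 | .536695 | 19.4 | 18.2 | .517170 | 0.8 | |
| .77 | 8336 | 8336 | .592829 | 1.2 | 4.1 | .575908 | 2.1 | |
| .815 | 7532 | 7532 | .639329 | 3.9 | 17.5 | .626262 | 7.6 | |
| .843 | 6993 | 6993 | .670495 | 1.1 | 4.4 | .660982 | 1.2 | |
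| .887 | 5706 | 5706 | .724466 | 13.1 | 2.2 | | | |
| .918 | 4707 | 4707 | .768018 | 1.1 | 12.3 | | | |
| .942 | 3687 | 3687 | .806943 | 8.5 | 2.4\* | | | |
| .958 | 2976 | 2976 | .837059 | 1.4 | 2.0\* | | | |
| .9705 | 2284 | 2284 | .864465 | 21.1 | 1.7\* | | | |
| .979 | 1800 | 1800 | .886335 | 23.0 | 6.3\* | | | |
| .9894 | 1081 | 1081 | .919998 | 1.7 | 1.5\* | | | |
| .9947 | 637 | 637 | .943808 | 2.6 | 0.6\* | | | |
| .9974 | 368 | 368 | .960832 | 2.1\* | 7.5\* | | | |

Two further values are needed: $D_2(0.55)\approx32.7$ and $D_2(0.711)\approx87.1$.

**Lemma 7.** *$D_1\ge0$ on $[0,1]$, and $D_2\ge0$ on $[0.25,0.711]$.*

*Proof.* For $0<x\le2^{-9}$, we have $D_1/f_1=L-2^{3/4}-x^{3/4}>0$. For $\sqrt{0.9974}\le x<1$, (6) gives $D_1/f_1\ge L-2^{3/4}-(\frac74(1-x))^{3/4}>0$. Also $D_1(0)=D_1(1)=0$.

Cut the remaining domain of each $D_i$ at the points where it was evaluated above. All those values are positive, so it suffices to prove concavity on each resulting interval. Within such an interval, $x^2$ crosses no node of $f_2$ and $m_i(x)$ crosses no node of $f_1$. The term $Lf_i(x)$ is concave there, because $0.3=\sqrt{0.09}$ and $0.55$ are cut points for $D_2$. It remains to show that the subtracted terms have a convex sum.

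*Case $x^2\le0.506$.* This covers the whole domain of $D_2$. The function $f_2(x^2)$ is either a positive multiple of $x^{3/2}$ or an increasing affine function of $x^2$, so it is convex. The function $f_1(m_i(x))$ is either affine or a decreasing affine function of the concave $g_i$, so it is convex too.

*Case $\sqrt{0.506}\le x\le x^*$.* By (6), the second derivative of the sum is at least $|f_1'(g_1(x))|-2|f_2'(x^2)|$. Split the range of $x^2$ at $0.711$, $0.843$ and $0.918$. On the four parts, $|f_2'(x^2)|$ is at most
$$5785,\quad19250,\quad32226,\quad42500,$$
and $|f_1'(g_1(x))|$ is at least
$$29250,\quad55360,\quad69134,\quad99629,$$
respectively. The second derivative is therefore positive.

*Case $x^*\le x\le\sqrt{0.9974}$.* By (7) we may work with $D^*$. The second derivative of the subtracted terms is $36472.5\,(1-x)^{-1/2}-2|f_2'(x^2)|$. For $x\le0.97$ it exceeds $182000-2\cdot42500$. For $x\ge0.97$ it exceeds $210000-2\cdot99630$. Both numbers are positive. ∎

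Define
$$\Phi(W)=\begin{cases}f_2(Z(W)),&\Delta(W)\le d,\\f_1(Z(W)),&\Delta(W)>d.\end{cases}$$

**Proposition 1.** *If $W$ is reflection invariant, then $\Phi(W^-)+\Phi(W^+)\le L\,\Phi(W)$.*

*Proof.* Lemmas 1 and 6 give $\Phi(W^+)=f_2(Z^2)$. Lemmas 2 and 3, together with the shape of $f_1$, give
$$\Phi(W^-)\le f_1(Z(W^-))\le f_1(m_1(Z)).$$
If $\Phi(W)=f_1(Z)$, the claim follows from $D_1(Z)\ge0$. Otherwise $\Delta(W)\le d$ and $0.25<Z<0.711$. Lemma 5 then gives $\Phi(W^-)\le f_1(m_2(Z))$, and the claim follows from $D_2(Z)\ge0$. ∎

We can now prove the main result. Error probabilities are averaged over messages, and the frozen symbols are chosen as part of the code.

**Proposition 2.** *There is an absolute constant $C$ with the following property. Let $W$ be any ternary-input discrete memoryless channel, let $N=2^n\ge2$, and let $0<P_e<1$. Then some polar code of length $N$, with Arıkan's kernel over $\mathbb Z_3$, has successive cancellation block error probability at most $P_e$ and rate at least*
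$$I(W)-C\,N^{-0.2128}\log_2(N/P_e). \tag{8}$$
*In particular, a rate of at least $R<I(W)$ is attained whenever the power of two $N$ satisfies*
$$N\ge\frac{\beta}{(I(W)-R)^{4.7}},$$
*where $\beta$ depends only on $P_e$.*

*Proof.* Let $W_0=W$, and let $W_{n+1}$ be $W_n^-$ or $W_n^+$ with equal probability. By Lemma 1, $W_n$ is reflection invariant unless all $n$ steps were plus steps, an event of probability $2^{-n}$. Put $\lambda=L/2=0.86285<2^{-0.2128}$ and $a_n=\mathrm E\,\Phi(W_n)$. Proposition 1 gives
$$a_{n+1}\le\lambda a_n+10^4\,2^{-n}.$$
Hence $a_n=O(\lambda^n)$. Here and below, the implied constants are absolute.

Let $\psi(x)=1/\log_2(1/x)$ for $0<x\le2^{-11}$, and let $\psi(x)=0$ otherwise. The definition of $f_2$ shows that
$$\Phi(V)\ge\min\{1,\,4(1-Z(V))\}\qquad\text{if }Z(V)>2^{-11}. \tag{9}$$
We claim that every reflection invariant $V$ satisfies
$$\psi(Z(V^-))+\psi(Z(V^+))\le1.6\,\psi(Z(V))+\Phi(V).$$
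If $Z(V)\le2^{-11}$, the first term is at most $1.1\,\psi(Z(V))$ by Lemma 2, and the second equals $0.5\,\psi(Z(V))$. If $Z(V)>2^{-11}$, the first term vanishes because $Z(V^-)\ge Z(V)$. The second is at most $1$, and it is nonzero only if $Z(V)\le2^{-11/2}$, where $\Phi(V)\ge1$ by (9). This proves the claim.

Consequently $b_n=\mathrm E\,\psi(Z(W_n))$ satisfies
$$b_{n+1}\le0.8\,b_n+a_n/2+2^{-n}.$$
Since $0.8<\lambda$, we obtain $b_n=O(\lambda^n)$.

Let $\ell=\log_2(N/P_e)\ge1$. Every channel $V$ with $Z(V)>2^{-\ell}$ satisfies
$$I(V)\le\ell\,\psi(Z(V))+\Phi(V).$$
Indeed, for $Z(V)\le2^{-11}$ the first term is at least $1$, and otherwise (9) and Lemma 1 apply. The chain rule gives $\mathrm E\,I(W_n)=I(W)$, so
$$\Pr\big(Z(W_n)\le P_e/N\big)\ge I(W)-\ell b_n-a_n\ge I(W)-C\ell\lambda^n.$$

Send information on the synthetic channels with $Z\le P_e/N$. With uniformly random frozen symbols, the block error probability is at most the sum of the error probabilities of these channels [1], [2]. By Lemma 1 this sum is at most $P_e$, and some fixed choice of frozen symbols does at least as well. This proves (8). The last statement follows because $0.2128>1/4.7$. ∎

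Since $C$ does not depend on $P_e$, the error probability may decrease with $N$. For example, (8) gives error probability $2^{-N^{0.059}}$ at a gap of $O(N^{-1/6.504})$, the gap that [9] obtains for a fixed error probability.

## IV. Future Research

The ternary erasure channel polarizes exactly as the binary erasure channel does, and the exponent of the latter is estimated at $3.627$ [5]. It remains open how close the worst ternary channel comes to this value. A version of Lemma 2 that depends on $\Delta(W)$ may lower the bound $4.7$. For primes larger than $3$, the Bhattacharyya parameters of different input differences need not coincide, so an extension would have to track several of them together.

## Appendix: Supplementary Material

### A. Proof of Lemma 2

By (2), it suffices to show that $\frac12[z(w)+z(w')]\le z(u)+z(v)$ for all probability vectors $u,v$.

For a probability vector $v$, put $e=\sum_iv_iv_{i+1}$, $r=v_0v_1v_2$ and $\pi=\sqrt r\sum_i\sqrt{v_i}$. Then
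$$z^2=e+2\pi,\qquad\pi^2=r(1+2z). \tag{10}$$
Let $\omega$ be a primitive cube root of unity and $\hat v=\sum_jv_j\omega^j$. Expansion gives
$$|\hat v|^2=1-3e,\qquad27r=1-3|\hat v|^2+2\,\mathrm{Re}\,\hat v^3.$$

Use subscripts $1$ and $2$ for the quantities of $u$ and $v$. The Fourier coefficients of $w$ and $w'$ are $\hat u\,\overline{\hat v}$ and $\hat u\hat v$. The real parts of their cubes have average $\mathrm{Re}\,\hat u^3\cdot\mathrm{Re}\,\hat v^3$. It follows that
$$e(w)=e(w')=e_*:=e_1+e_2-3e_1e_2,$$
$$r_*:=\frac{r(w)+r(w')}2=r_1+r_2-e_1e_2+\tfrac32(e_1-3r_1)(e_2-3r_2)\le r_1+r_2+\tfrac12e_1e_2.$$
The inequality uses $0\le3r_i\le e_i$.

The function $\Psi(s)=(s^2-e_*)^2/(4(1+2s))$ is convex on $s\ge\sqrt{e_*}$, because it is the square of a nonnegative convex function divided by a positive affine one. It vanishes only at the left endpoint, so it is strictly increasing. By (10), $\Psi(z(w))=r(w)$ and $\Psi(z(w'))=r(w')$. It therefore suffices to prove $\Psi(z_1+z_2)\ge r_*$.

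Put $\Lambda=z_1z_2+\frac32e_1e_2$. Then $(z_1+z_2)^2-e_*=2(\pi_1+\pi_2+\Lambda)\ge0$, and we need
$$(\pi_1+\pi_2+\Lambda)^2\ge(1+2z_1+2z_2)\left(r_1+r_2+\tfrac12e_1e_2\right). \tag{11}$$
Since $r_1\le\pi_1^2$ and $\pi_1\le z_1$,
$$(1+2z_1+2z_2)\,r_1=\pi_1^2+2z_2r_1\le\pi_1^2+2\pi_1\Lambda.$$
The same holds with the subscripts exchanged.

Finally, $e_i\le z_i^2$. Also $e_i=\theta_iz_i/2$ for some $\theta_i\in[0,1]$, because each term of $z_i$ is at most $\frac12$. Therefore
$$\left(\tfrac12+z_1+z_2\right)e_1e_2\le\tfrac12z_1^2z_2^2(1+\theta_1+\theta_2)\le z_1^2z_2^2\left(1+\tfrac12\theta_1\theta_2\right)\le z_1^2z_2^2\left(1+\tfrac38\theta_1\theta_2\right)^2=\Lambda^2.$$
Adding the three bounds proves (11). ∎

### B. Proof of inequality (4)

Let $S=a_0+a_1+a_2=\sqrt{1+2z}$ and $p=a_0a_1a_2$. We have $(a\times b)_i=a_ia_{i+1}-a_{i+2}^2$, together with the identities
$$\sum_i(a_ia_{i+1})^3=z^3-3zpS+3p^2,\qquad\sum_ia_i^3=S(1-z)+3p.$$
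These give
$$(1-z^2)\,\nu=\sum_ia_ia_{i+1}(a_ia_{i+1}-a_{i+2}^2)^2=z^3+(1-4z)\,pS. \tag{12}$$

We claim that $15pS\le z^2(4+z)$. Keep $S$ and $z$ fixed, and increase $p$ for as long as $t^3-St^2+zt-p$ has three real roots. The roots stay nonnegative, and at the end two of them coincide. The case $p=0$ is trivial, so it suffices to consider $a$ proportional to $(1,\epsilon,\epsilon)$ with $\epsilon>0$. For this vector the claim reduces to
$$(2+\epsilon)^2(4+2\epsilon+9\epsilon^2)-15(1+2\epsilon)(1+2\epsilon^2)=(1-\epsilon)^2(1-4\epsilon+9\epsilon^2)\ge0,$$
which is true.

For $z\ge\frac14$, the claim and (12) give $\nu\ge cz^2\ge cZ(2z-Z)$.

For $z\le\frac14$, (12) gives $\nu\ge z^3$, and $Z\ge\frac38$ gives $cZ(2z-Z)\le z/5-3/80$. The polynomial $z^3-z/5+3/80$ decreases on $[0,\frac14]$ and is positive at $\frac14$. This proves (4). ∎

### C. Proof of Lemma 4

By (2) and (3), it suffices to show, for fixed $u,v$, that
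$$z(w)+z(w')\ge\sum_{i,j}\sqrt{A_{ij}A'_{ij}}. \tag{13}$$
The left side sums $\sqrt{ab}$ over the six pairs $\{a,b\}$ of the form $\{w_k,w_{k+1}\}$ or $\{w'_k,w'_{k+1}\}$. The right side does the same over the nine pairs $\{A_{ij},A'_{ij}\}$. In both families the total of $a+b$ is $4$.

We use the standard representation
$$a+b-2\sqrt{ab}=\frac12\int_1^\infty\big[(a-\gamma b)_++(b-\gamma a)_+\big]\gamma^{-3/2}\,d\gamma.$$
It is thus enough to prove, for each $\gamma\ge1$, that the sum of the brackets over the first family is at most their sum over the second.

For $\xi\in\mathbb R^3$ define
$$H(\xi)=\sum_{\sigma\in S_3}\Big(\sum_ju_{\sigma(j)}\xi_j\Big)_+,$$
and abbreviate $H(a,b,0)$ to $H(a,b)$. The function $H$ is nonnegative, symmetric, convex, subadditive and nondecreasing in each coordinate. It has two further properties.

- *Merging.* If $ab\ge0$, then $H(a,b,t)\le H(a+b,t)$. This holds because $(a,b,t)$ is a convex combination of $(a+b,0,t)$ and $(0,a+b,t)$.
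- *Exchange.* If $\epsilon\ge0$, then $H(a-\epsilon,b)+H(a,b-\epsilon)\le H(a,b)+H(a-\epsilon,b-\epsilon)$. This holds term by term, by convexity of $t\mapsto t_+$.

Permuting $v$ leaves both families unchanged, so assume $v_0\ge v_1\ge v_2$. For $j<l$ put
$$p_{jl}=v_j-\gamma v_l,\qquad n_{jl}=v_l-\gamma v_j\le0.$$
The required comparison reads
$$H(p_{01},p_{12},n_{02})+H(p_{02},n_{01},n_{12})\le H(p_{01},n_{01})+H(p_{12},n_{12})+H(p_{02},n_{02}). \tag{14}$$
With $\epsilon=(\gamma-1)v_1$, we have $p_{01}+p_{12}=p_{02}-\epsilon$ and $n_{01}+n_{12}=n_{02}-\epsilon$. By merging, the second term on the left of (14) is at most $H(p_{02},n_{02}-\epsilon)$, and hence at most $H(p_{02},n_{02})$. There are three cases.

1. Suppose $p_{12}<0$. Merge it with $n_{02}$. Since $p_{12}+n_{02}=n_{01}-(\gamma-1)v_2$, the first term on the left is at most $H(p_{01},n_{01})$.
2. Suppose $p_{01}<0$. Merge it with $n_{02}$. Since $p_{01}+n_{02}=n_{12}-(\gamma-1)v_0$, the first term on the left is at most $H(p_{12},n_{12})$.
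3. Suppose $p_{01},p_{12}\ge0$. Merge them and apply the exchange property. The left side is then at most $H(p_{02},n_{02})+H(p_{01}+p_{12},\,n_{01}+n_{12})$, and subadditivity gives the right side.

In each case (14) holds, and (13) follows. ∎

### D. Properties of $g_1$ and $g_2$

Write $g_1(x)=cx^2(1-x)+x\sqrt{Q(x)}$, where $Q(x)=(1-cx(1-x))^2+1-x^2\le2$. On $[3/8,1]$,
$$Q'\le2c-2x<0,\qquad Q''\le2c^2+4c-2<0.$$
Thus $\sqrt Q$ is concave, and
$$g_1''\le c(2-6x)+\frac{Q'}{\sqrt Q}\le c(2-6x)+\frac{2c-2x}{\sqrt2}.$$
This is negative on $[3/8,1]$ and below $-1$ for $x\ge0.7$. Lemma 3, applied to erasure channels, shows that $g_1\le1=g_1(1)$. By concavity, $g_1$ is nondecreasing.

Next put $y=1-x$. Then $g_1(x)=x(1+y\delta)$, where $\delta$ is the positive solution of
$$\delta\,(2-2cxy+y\delta)=2-y.$$
The left side increases with $\delta$. At $\delta=1-\frac34y$ it is at most $(1-\frac34y)(2+\frac12y)\le2-y$. Hence $\delta\ge1-\frac34y$, and
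$$1-g_1(x)=y(1-x\delta)\le\tfrac74y^2.$$
This completes the proof of (6).

Finally,
$$\chi(s)=\frac1{\sqrt2}\int_0^1\left(1+\frac{r}{\sqrt{2-r^2}}\right)\bigg|_{r=s+t(1-s)}dt,$$
so $\chi$ is positive and convex. The same is true of its perspective $y\,\chi(d/y)$, and of the square of that function. Thus $g_2$ is concave on $[0,1-d)$. Since $g_2(0.711)<0.88<g_2(0.8)$, it is increasing on $[0.25,0.711]$. ∎
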